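# Monitoring Stealthy Diffusion from Any Number of Seeds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A targeted worm succeeds if it reaches its target before a monitored node detects it. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos showed that, against an attacker who picks the worst single seed from a set $\mathcal S$, one can efficiently find $|\mathcal S|k\ln(1/\epsilon)$ monitors that are nearly as good as the best $k$. They left open the case of an attacker with several seeds. We show that $O(k|\mathcal S|/\gamma)$ monitors, found in polynomial time, come within an additive $\gamma$ of the best $k$ monitors against every set of seeds simultaneously. Unless NP = RP, this number is optimal up to a constant factor for independent cascades and $\gamma\ge1/|\mathcal S|$, and a polynomial dependence on $1/\gamma$ remains necessary even if a large multiplicative loss is allowed. We also improve the single-seed theorem, to about $k\ln((1+|\mathcal S|/k)/\epsilon)$ monitors. This is below the $k\ln(|\mathcal S|/\epsilon)$ given by robust submodular maximization.**

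## I. Introduction

Malware that is aimed at one system must usually cross many others to get there, and each of them is a chance to catch it. A defender who can inspect only a few machines therefore faces a race between detection and compromise. Haghtalab et al. [1] formalized this race using the cascade models of Kempe et al. [3]. In their maximin setting, the attacker sees the monitors and then infects one node from a set $\mathcal S$. Their main guarantee for this setting [1, Theorem 4] is a polynomial-time algorithm that returns a set $M$ of at most $|\mathcal S|k\ln(1/\epsilon)$ monitors with

$$\mathcal V(M)\ge(1-\epsilon)\,\mathcal V(\mathrm{OPT}_k)-\gamma. \tag{1}$$

Here $\mathcal V$ is the worst-case probability of timely detection, and $\mathrm{OPT}_k$ is the best set of $k$ monitors.

An attacker who can compromise one workstation can often compromise several. The number of possible attacks is then exponential, and an extra seed may help either player. Extending the maximin guarantee to such attackers is posed as an open problem in [1, Sections V and VII]. We resolve this problem, and we also reduce the number of monitors needed for a single seed. (A journal version [2] also discusses multiple seeds. We had access only to its abstract, so our comparisons refer to [1].)

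### A. Approach

With one seed, the defender maximizes the minimum of $|\mathcal S|$ monotone submodular functions. The truncated greedy method of Krause et al. [4] then achieves (1) with $\lceil k\ln(|\mathcal S|/\epsilon)\rceil$ monitors; see also Anari et al. [5]. This is the best general bound we know of, and we take it as our baseline. If $k$ is large compared with $|\mathcal S|\log|\mathcal S|$, a ratio close to $1-1/e$ is possible without extra monitors [6], [7], [8]. Our single-seed algorithm combines the continuous greedy method of [6] with rounding and greedy repair, as in Chekuri et al. [9]. The saving comes from bounding the *size* of each repair, by an inequality in the style of Talagrand [10]. The analogous saving for set cover is classical [11].

With up to $b$ seeds, these methods need one function per attack, and so take time $|\mathcal S|^{O(b)}$. We avoid looking at attacks altogether. We regard each pair of a seed and a simulated cascade as a voter who ranks the possible monitors by arrival time. We then elect an *approximately stable committee*, using the theorem of Jiang, Munagala and Wang [12], which builds on the stable lotteries of Cheng et al. [13]. The committee theorem is theirs. Our contribution is the reduction to it and the proof that the resulting bound is optimal.

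### B. Results

In Section III we achieve (1) for a single seed with $k(\Lambda+2\ln\Lambda+O(1))$ monitors, where $\Lambda=\ln((1+|\mathcal S|/k)/\epsilon)$ (Theorem 1). For fixed $\epsilon$ and $|\mathcal S|=\Theta(k)$, this is $O(k)$, compared with $\Theta(k^2)$ in [1] and $\Theta(k\log k)$ for the baseline.

Section IV contains our main result. A single set of $128k|\mathcal S|/\gamma$ monitors comes within $\gamma$ of the optimum for every attacker budget $b$ (Theorem 2). We prove that $\Omega(k|\mathcal S|/\gamma)$ monitors are necessary for polynomial-time algorithms under independent cascades, and $\Omega(k|\mathcal S|)$ under repeated cascades (Theorem 3). So the factor $|\mathcal S|$ of [1], which is avoidable for one seed, is the right one for many. Finally, no algorithm achieves (1) against many seeds with $\mathrm{poly}(k,|\mathcal S|,1/\epsilon)$ monitors (Theorem 4). The lower bounds assume NP ≠ RP.

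## II. Model

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with possible seeds $\mathcal S$, possible monitors $\mathcal M$, and a target $t\notin\mathcal S$. Each edge has a probability $p_e\in\{0\}\cup[\rho,1]$. In the *independent cascade* (IC) model, a newly infected node has one attempt, in the next round, to infect each neighbor. In the *repeated independent cascade* (RIC) model, it tries in every later round. Attempts along $e$ succeed independently with probability $p_e$.

Equivalently, give each edge an independent delay $\omega_e$. In IC the delay is $1$ with probability $p_e$ and $\infty$ otherwise. In RIC it is geometric with parameter $p_e$. Let $d_\omega$ be the resulting distance between nodes or sets of nodes. An edge is only tried from the endpoint infected first, so an attack $A\subseteq\mathcal S$ infects each node $u$ at time $d_\omega(A,u)$. The defender's utilities are

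$$U(M,A)=\Pr[d_\omega(A,M)<d_\omega(A,t)],\qquad \mathcal V_b(M)=\min_{A\subseteq\mathcal S,\ 1\le|A|\le b}U(M,A).$$

We write $\mathrm{OPT}_k$ for a set of $k\le|\mathcal M|$ monitors that maximizes $\mathcal V_b$. The objective in (1) is $\mathcal V=\mathcal V_1$. Our proofs are unaffected if cascades that never reach $t$ are counted as wins for the defender.

As in [1], *polynomial time* means polynomial in $n$, $1/\rho$, $1/\epsilon$, $1/\gamma$ and $\log(1/\delta)$, where $\delta$ is the failure probability. Geometric delays are sampled by tossing coins, and the small chance that this takes too long is absorbed into $\delta$.

## III. Limited Attackers: The Single-Seed Setting

For $y\in\mathbb R_{\ge0}^{\mathcal M}$, let $X(y)$ be the random set that contains each $m$ independently with probability $1-e^{-y_m}$. We write $M+m$ for $M\cup\{m\}$. Our algorithm first finds $y$ such that $X(y)$ serves each seed well in expectation. It then samples at a slightly higher rate, and repairs the seeds that remain poorly served.

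**Algorithm 1** SAMPLE AND REPAIR

1. Draw $\ell=O(\gamma^{-2}(n+\log(1/\delta)))$ delay vectors. Let $f_s(M)$ be the fraction of them with $d_\omega(s,M)<d_\omega(s,t)$.
2. Set $\Lambda=\ln\frac{1+|\mathcal S|/k}{\epsilon}$, $h=1/\Lambda$, $p=1-e^{-h}$, $T=\Lambda+2\ln\Lambda+3$ and $\xi=e^{-T}/(2k)$.
3. For each $v\in\{1/\ell,2/\ell,\dots,1\}$, put $D_s(M)=\max\{0,1-f_s(M)/v\}$ and do the following.
   - (a) Start from $y=0$ and repeat $\lceil kT/p\rceil$ times. By sampling, compute estimates $a_{sm}$ of $\mathbb E D_s(X(y)+m)$ with error at most $\xi$. By linear programming, find a distribution $x$ on $\mathcal M$ that minimizes $\max_s\sum_m x_ma_{sm}$. Set $y\leftarrow y+hx$.
   - (b) Repeat $O(T\log(2/\delta))$ times. Draw $W=X((1+h)y)$. For each $s$ separately, extend $W$ greedily until $D_s\le\epsilon$. If all extensions succeed and their union has size at most $k(T+18)$, record the union.
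4. Output the recorded set with the largest $\min_s f_s$, or $\emptyset$ if there is none.

**Theorem 1.** *Let $0<\epsilon\le1/e$ and $\gamma,\delta\in(0,1)$. In both IC and RIC, Algorithm 1 runs in polynomial time and returns a set with*

$$|M|\le k(\Lambda+2\ln\Lambda+21)$$

*that satisfies $\mathcal V_1(M)\ge(1-\epsilon)\mathcal V_1(\mathrm{OPT}_k)-\gamma$ with probability at least $1-\delta$.*

The coefficient of $k\Lambda$ cannot be lowered unless NP = RP, by [1, Theorem 3]. For small parameters the baseline may use fewer monitors, and one can run both algorithms and keep the smaller set.

The repairs are controlled by the following variant of Talagrand's inequality for the two-point space [10]. We prove it by his induction method.

**Lemma 1.** *Let $\mathcal F\subseteq2^{\mathcal M}$ be nonempty and closed under supersets, and let $r(W)=\min_{F\in\mathcal F}|F\setminus W|$. For all $y\ge0$ and $L\ge1$,*

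$$\Pr[X(y)\in\mathcal F]\cdot\mathbb E\,L^{r(X(Ly))}\le1.$$

*Proof:* We induct on $|\mathcal M|$. The empty ground set is trivial. Fix $m\in\mathcal M$ and put $z=e^{-y_m}$. On $\mathcal M\setminus\{m\}$, define $\mathcal F_0=\{F:F\in\mathcal F\}$ and $\mathcal F_1=\{F:F+m\in\mathcal F\}$. Let $r_0,r_1$ be their distance functions and $a_0\le a_1$ their probabilities. We may assume $a_1>0$. Put $u=\max\{a_0/a_1,1/L\}$, so that $\Pr[X(y)\in\mathcal F]\le a_1(1-z+zu)$.

Given $m\in X(Ly)$, we have $r\le r_1$, so the conditional expectation of $L^r$ is at most $1/a_1$. Given $m\notin X(Ly)$, we have $r\le\min\{r_0,r_1+1\}$, so it is at most $\min\{1/a_0,L/a_1\}=1/(ua_1)$. The product in the lemma is therefore at most

$$(1-z+zu)(1-z^L+z^L/u).$$

This is convex in $u\in[1/L,1]$ and equals $1$ at $u=1$. At $u=1/L$ it equals

$$1+\tfrac{L-1}{L}\,z^{L+1}\left(1+L(1/z-1)-z^{-L}\right),$$

which is at most $1$ by Bernoulli's inequality. ∎

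*Proof of Theorem 1:* The size and time bounds hold by construction. By Hoeffding's inequality and a union bound, with probability $1-\delta/3$ we have $|f_s(M)-U(M,\{s\})|\le\gamma/2$ for all $s$ and $M$. With probability $1-\delta/3$, all estimates in Step 3(a) are accurate. Assume both events.

Let $v=\max_{|O|=k}\min_s f_s(O)$, attained by $O$. It suffices to record a set with $\min_s f_s\ge(1-\epsilon)v$. If $v=0$, every output satisfies the theorem. Otherwise consider the iteration for this $v$. Each $f_s$ is a coverage function, so $1-D_s$ is monotone and submodular. Hence, for all $M$ and $F$,

$$\sum_{m\in F\setminus M}\big(D_s(M)-D_s(M+m)\big)\ge D_s(M)-D_s(F). \tag{2}$$

*The fractional solution.* Let $\Delta(y)=\max_s\mathbb E D_s(X(y))$. By (2) with $F=O$, the uniform distribution on $O$ satisfies $\sum_m x_m\mathbb E D_s(X(y)+m)\le(1-1/k)\Delta(y)$ for every $s$. The chosen distribution $x$ satisfies the same bound up to $2\xi$.

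The set $X(y+hx)$ is distributed as $X(y)$ together with a Poisson$(h)$ number of independent draws from $x$. There is at least one draw with probability $p$, so

$$\Delta(y+hx)\le(1-p/k)\Delta(y)+2p\xi.$$

At the end of Step 3(a), therefore, $\Delta(y)\le e^{-T}+2k\xi=2e^{-T}$. Since $p\ge h/(1+h)$, we also have $\|y\|_1\le(1+h)kT+h$. Using $h\le1$ and $hT\le4$, we get $\mathbb E|W|\le(1+h)\|y\|_1\le k(T+14)$.

*The repairs.* Let $\mathcal F_s=\{F:D_s(F)\le\epsilon/2\}$, with distance function $r_s$. By Markov's inequality,

$$\Pr[X(y)\notin\mathcal F_s]\le\frac{4e^{-T}}{\epsilon}\le\zeta:=\frac{k}{5\Lambda^2(k+|\mathcal S|)}.$$

Lemma 1 and Jensen's inequality give

$$\mathbb E\,r_s(W)\le\frac{-\ln(1-\zeta)}{\ln(1+h)}\le4\Lambda\zeta.$$

If $r_s(W)=0$, no repair is needed. Otherwise, apply (2) with the member of $\mathcal F_s$ nearest to $W$. Each greedy step multiplies $D_s-\epsilon/2$ by at most $1-1/r_s(W)$. The repair for $s$ thus adds at most $r_s(W)\lceil\ln(2/\epsilon)\rceil\le3\Lambda r_s(W)$ monitors. In expectation, all repairs together add at most $12\Lambda^2\zeta|\mathcal S|\le3k$.

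The union has expected size at most $k(T+17)$, so it is recorded with probability at least $1/(T+18)$. Some repetition of Step 3(b) therefore succeeds with probability $1-\delta/3$. ∎

## IV. Coordinated Attackers: The Multi-Seed Setting

We now let $b$ be arbitrary. Rather than compare utilities one attack at a time, we look for monitors that are rarely outrun from any seed.

Consider an election in which each voter assigns a cost in $[0,\infty]$ to every candidate in $\mathcal M$. The cost of a set is that of its cheapest member. A voter *prefers* a candidate $o$ to a set $M$ if $o$ costs strictly less than $M$.

**Algorithm 2** MONITORING BY ELECTION

1. Draw $\ell=\lceil2\gamma^{-2}\ln(4^n/\delta)\rceil$ delay vectors $\omega_1,\dots,\omega_\ell$.
2. Create a voter for each $(s,i)\in\mathcal S\times[\ell]$, whose cost for $m$ is $d_{\omega_i}(s,m)$.
3. Output the set given by Lemma 2 below, with $\alpha=\gamma/(2k|\mathcal S|)$.

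**Theorem 2.** *Let $\gamma,\delta\in(0,1)$. In both IC and RIC, Algorithm 2 runs in polynomial time and returns a set with $|M|\le128k|\mathcal S|/\gamma$. With probability at least $1-\delta$, every $O\subseteq\mathcal M$ with $|O|\le k$ satisfies*

$$\Pr_\omega\big[d_\omega(s,M)\le d_\omega(s,O)\text{ for all }s\in\mathcal S\big]\ge1-\gamma. \tag{3}$$

*In that case $U(M,A)\ge U(O,A)-\gamma$ for all such $O$ and all attacks $A$. In particular, $\mathcal V_b(M)\ge\mathcal V_b(\mathrm{OPT}_k)-\gamma$ for every $b$.*

Up to the constant, the next lemma is due to Jiang et al. [12]. We include their argument to make the running time and the treatment of ties explicit.

**Lemma 2.** *Given a voter set $P$ and $\alpha\in(0,1)$, one can find in time $\mathrm{poly}(|P|,|\mathcal M|,1/\alpha)$ a set $M$ with $|M|\le64/\alpha$ such that each candidate is preferred to $M$ by at most $\alpha|P|$ voters.*

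*Proof:* Fix a nonempty $Q\subseteq P$ and an integer $K\ge1$. Let $g(C,o)$ be the fraction of $Q$ that prefers $o$ to $C$. If $o$ and the $K$ members of $C$ are drawn independently from one distribution, then $\mathbb E g(C,o)\le1/(K+1)$ by symmetry. So for any weights $w$ on $\mathcal M$, the method of conditional expectations finds $C$ with $|C|\le K$ and $\sum_o w(o)g(C,o)\le\frac1K\sum_o w(o)$.

Start with unit weights. For $\tau=1,\dots,I$, where $I=4K\lceil\log_2(2|\mathcal M|)\rceil$, find such a set $C_\tau$ and multiply each $w(o)$ by $1+g(C_\tau,o)$. Since $1+g\ge2^g$ on $[0,1]$, every $o$ satisfies $2^{\sum_\tau g(C_\tau,o)}\le|\mathcal M|e^{I/K}$. Hence

$$\frac1I\sum_\tau g(C_\tau,o)\le\frac2K. \tag{4}$$

Let each voter of $Q$ *reject* the $I/4$ indices whose sets cost her most, breaking ties arbitrarily. Some index $\tau$ is rejected by at most $|Q|/4$ voters. A voter who does not reject $\tau$, and who prefers $o$ to $C_\tau$, also prefers $o$ to all $I/4$ sets she rejects. By (4), there are at most $8|Q|/K$ such voters for each $o$.

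Now let $2^a$ be the least power of two that is at least $16/\alpha$, and let $Q_0=P$. For $i=0,\dots,a$, apply the above to $Q_i$ with $K=2^{a-i}$. Add the chosen set to $M$, and let $Q_{i+1}$ consist of the voters who reject its index. Stop early if none remain. Then $|M|<2^{a+1}\le64/\alpha$ and $|Q_i|\le4^{-i}|P|$. The fraction of $P$ that prefers a given $o$ to $M$ is at most

$$\sum_{i=0}^a8\cdot4^{-i}2^{i-a}+4^{-a-1}\le16\cdot2^{-a}\le\alpha.\qquad∎$$

*Proof of Theorem 2:* Call $\omega$ *bad* for $(M,O)$ if $d_\omega(s,O)<d_\omega(s,M)$ for some $s$. There are at most $4^n$ pairs $(M,O)$. By Hoeffding's inequality, with probability $1-\delta$ the probability of being bad exceeds its sample frequency by at most $\gamma/2$, for all pairs.

Let $M$ be the output and let $|O|\le k$. If $\omega_i$ is bad, then some voter $(s,i)$ prefers some $o\in O$ to $M$. So at most $k\alpha|\mathcal S|\ell=\gamma\ell/2$ samples are bad, which proves (3). On the event in (3), $d_\omega(A,M)\le d_\omega(A,O)$ for every $A$, so $M$ detects in time whenever $O$ does. ∎

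We next show that no efficient algorithm can use substantially fewer monitors, even if it only has to compete with $\mathrm{OPT}_k$ for one value of $b$.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds unless NP = RP. Fix $\beta>0$. Let $k,b,\gamma$ be efficiently computable functions of $|\mathcal S|$ that satisfy $1\le k\le\mathrm{poly}(|\mathcal S|)$, $b\ge|\mathcal S|^\beta$ and $1/|\mathcal S|\le\gamma\le c$ for large $|\mathcal S|$. Then no randomized polynomial-time algorithm finds, with probability $2/3$, a set with $\mathcal V_b(M)\ge\mathcal V_b(\mathrm{OPT}_k)-\gamma$ and*

- *$|M|\le ck|\mathcal S|/\gamma$ in the IC model, or*
- *$|M|\le ck|\mathcal S|$ in the RIC model.*

The reduction builds about $|\mathcal S|/\gamma$ groups of $k$ monitors. Only one group is needed, but its index is a hash of the solution to a hard problem. We use two published results.

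*Unique solutions [14].* If a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable formula with probability $1/2$, then NP = RP.

*PCPs of proximity [15], [16], [17].* There are a constant $\eta\in(0,1/32]$ and a polynomial-time map from Boolean circuits to 3-CNF formulas, on the circuit's inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input differs from every accepted input in at least $1/16$ of its positions, then each of its extensions violates at least an $\eta$ fraction of the clauses.

Below, $\varphi$ is a formula with a unique solution $x^*\in\mathbb F_2^\nu$. By padding, we assume that $\nu$ is large and that $\varphi$ has length at most $\nu^2$. Also, $N=2^d\ge32$ is at most polynomial in $\nu$, $H$ is a matrix in $\mathbb F_2^{d\times\nu}$, and $z^*=Hx^*$.

The first lemma says that short lists containing $z^*$ are hard to produce. The idea of recovering a unique witness from such lists appears in work on membership comparability [18].

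**Lemma 3.** *Suppose that a randomized polynomial-time procedure, given any $\varphi$ and $H$, outputs at most $N/32$ vectors that include $z^*$ with probability $2/3$. Then NP = RP.*

*Proof:* Run the procedure $O(\log\nu)$ times and keep the vectors that appear in more than half of the lists. At most $N/16$ vectors remain, and they include $z^*$ with probability $1-1/(4\nu)$.

We maintain at most $N/2$ strings of equal length, one of which is a prefix of $x^*$. We start with the empty string. In each round, extend every string by one bit in both ways, and choose a random linear map $H$ from strings of the new length to $\mathbb F_2^d$. If $n_z$ of our strings map to $z$, then $\mathbb E\sum_z n_z^2\le2N$. So $O(\log\nu)$ trials give a map with $\sum_z n_z^2\le4N$, with probability $1-1/(4\nu)$.

Pad $H$ with zero columns, compute its list, and keep the strings that map into the list. By Cauchy–Schwarz, at most $\sqrt{4N\cdot N/16}=N/2$ survive. After $\nu$ rounds the survivors include $x^*$ with probability at least $1/2$, and we test each of them. ∎

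**Lemma 4.** *Given $\varphi$ and $H$, one can construct in randomized polynomial time a linear map $\mathrm{Enc}:\mathbb F_2^d\to\mathbb F_2^\nu$ and a 3-CNF formula $\psi$, whose variables include $y_1,\dots,y_\nu$, such that:*

1. *distinct vectors have encodings at Hamming distance at least $\nu/4$;*
2. *$\psi$ has a satisfying assignment with $y=\mathrm{Enc}(z^*)$;*
3. *every assignment that violates less than an $\eta$ fraction of $\psi$ has $y$ within distance $\nu/8$ of $\mathrm{Enc}(z^*)$;*
4. *$\psi$ has size at most $\nu^{c_0}$, for an absolute constant $c_0$.*

*Proof:* Since $d=O(\log\nu)$, a random linear map has Property 1 except with exponentially small probability, and this can be checked by enumeration. Apply the PCP of proximity to the circuit that accepts $(x,y)\in\mathbb F_2^{2\nu}$ when $\varphi(x)$ holds and $y=\mathrm{Enc}(Hx)$. This circuit accepts exactly one input. Its size is a fixed polynomial in $\nu$, because $\mathrm{Enc}\circ H$ is a $\nu\times\nu$ matrix. ∎

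In both reductions, a *wire* is a path through new nodes whose edges have probability $1$. All nonzero probabilities will be at least $1/\mathrm{poly}(\nu)$. Rounding them to polynomially many bits changes the utilities by an exponentially small amount, which we ignore.

*Proof of Theorem 3:* Put $\lambda=1/200$, $\theta=\lambda\eta/2$ and $c=\theta/9216$. Choose a power of two $r$, polynomial in $\nu$, with $r\ge2\nu^{c_0}$ and $r^\beta\ge\nu^{c_0}+2$. The instance will have $|\mathcal S|=3r$, which determines $k$, $b$ and $\gamma$. For IC, let $q$ be the largest power of two that is at most $\theta/(24\gamma)$. For RIC, let $q=1$. In both cases $1\le q\le r$ and $\gamma\le\theta/(24q)$.

Let $N=rq$. Split each $z\in\mathbb F_2^d$ into two groups of coordinates, and so identify it with a pair $(i,j)\in[r]\times[q]$. Write $z^*=(i^*,j^*)$. Take $\psi$ and $\mathrm{Enc}$ from Lemma 4. By linearity, $\mathrm{Enc}(i,j)=\mathrm{Enc}_1(i)+\mathrm{Enc}_2(j)$.

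*Seeds and tests.* Each variable of $\psi$ gives a *block* of two seeds, its literals. There are also two *selector blocks*, $\{s_1,\dots,s_r\}$ and $\{a_1,\dots,a_q\}$. Dummy seeds, which lie in no block, bring the total to $3r$. An attack is *proper* if it contains exactly one seed of each block. A proper attack specifies an assignment for $\psi$ and a pair $(i,j)$.

A *test* is a weighted set of seeds. The clauses of $\psi$ are tests, and they share a total weight of $1/2$ equally. For each position $u\in[\nu]$ and each triple of bits $(\sigma_0,\sigma_1,\sigma_2)$ with odd sum, we add a test of weight $1/(8\nu)$. It consists of

- the literal "$y_u\ne\sigma_0$",
- all $s_i$ with $\mathrm{Enc}_1(i)_u\ne\sigma_1$, and
- all $a_j$ with $\mathrm{Enc}_2(j)_u\ne\sigma_2$.

A proper attack misses one of the four tests at $u$ exactly when $y_u\ne\mathrm{Enc}(i,j)_u$.

By Lemma 4, some proper attack $A^*$ with pair $z^*$ and $|A^*|\le b$ meets all tests. A proper attack with any other pair misses tests of total weight at least $\eta/2$. Indeed, either it violates an $\eta$ fraction of $\psi$, or its $y$ differs from $\mathrm{Enc}(i,j)$ in at least $\nu/8$ positions.

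For a variable block $Y$, let $\mu_Y$ be the weight of the tests that meet $Y$. For a selector block, let $\mu_Y=1$. Then $\sum_Y\mu_Y\le4$.

*The graph.* The possible monitors are $m_{ijl}$ for $i\in[r]$, $j\in[q]$ and $l\in[k]$. The $k$ monitors with a given $(i,j)$ form a *group*.

A *gate* of weight $w$ is an edge of probability $1-e^{-w}$ between new entry and exit nodes. A set of seeds *feeds* the gate through separate wires of length $q$ to the entry. The exit of a *red* gate has a wire of length $3q-1$ to $t$. The exit of a *blue* gate has a separate wire of that length to each possible monitor. The graph has the following parts.

1. A blue gate of weight $\ln2$ is fed by all seeds.
2. Each test of weight $w$ feeds a red gate of weight $\lambda w$.
3. Each block $Y$ feeds a red gate of weight $10\lambda\mu_Y$.
4. Identify each block $Y$ with a vector space over $\mathbb F_2$. For each affine function $Y\to\mathbb F_2$, its zero set feeds a blue gate. These gates share the weight $16\lambda\mu_Y$ equally. One seed of $Y$ feeds half of them, and two distinct seeds together feed three quarters.
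5. Each $a_j$ has a wire of length $4q+j$ to $t$. Every other seed has one of length $5q$.
6. For each $(i,l)$ there is a path $s_i=u_{q+1},u_q,\dots,u_1$ through new nodes. The edge $u_{j+1}u_j$ has probability $\pi_j/\pi_{j+1}$, where $\pi_j=1-e^{-\theta j/(qk)}$ for $j\le q$ and $\pi_{q+1}=1$. A wire of length $3q+2j-2$ joins $u_j$ to $m_{ijl}$.

Part 6 takes the infection from $s_i$ to $m_{ijl}$ in $4q+j-1$ steps with probability $\pi_j$, and these events are nested in $j$. Slower monitors are thus more reliable, and the best choice depends on the deadline set by Part 5.

*The utility.* Call $t$ and the possible monitors *terminals*. A *route* is a simple path from a seed to a terminal with no seed or terminal in its interior. Every route crosses one gate, or is a wire from Part 5, or follows Part 6. Each has at least $4q$ edges.

Every other simple path from a seed to a terminal has more than $5q$ edges. If it has an interior terminal, it contains three wires of length at least $3q-1$. Otherwise it spends at least $2q$ steps between seeds before following a route. Since $t$ is infected by time $5q$, only routes matter.

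Let $R(A)$ and $B(A)$ be the total weights of the red and blue gates fed by some seed of $A$. Put $J(A)=\min(\{q\}\cup\{j:a_j\in A\})$, and

$$Z(M,A)=\frac{\theta}{qk}\sum_{i:\,s_i\in A}\ \sum_{l=1}^k\max\big(\{0\}\cup\{j\le J(A):m_{ijl}\in M\}\big).$$

In IC, the defender wins exactly when all red gates fed by $A$ fail and a monitor is reached before time $4q+J(A)$. By independence, for nonempty $M$ and $A$,

$$U(M,A)=e^{-R(A)}\left(1-e^{-B(A)-Z(M,A)}\right). \tag{5}$$

When $q=1$, the outcome depends only on which terminals are infected at time $4$, and hence only on which edges have delay $1$. So (5) then holds in RIC as well. For nonempty $A$, note that $R(A)\le41\lambda<\ln2$ and $\ln2\le B(A)\le\ln2+64\lambda\le\ln3-\theta$.

*The correct group is good.* Let $O$ be the group of $z^*$, and let $Z^*=Z(O,A^*)=\theta j^*/q\le\theta$. We claim that $A^*$ minimizes $U(O,\cdot)$ over all attacks. Let $\chi(x)=\ln(1-e^{-x})$, whose derivative lies in $[1/2,1]$ on $[\ln2,\ln3]$. Define

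$$\Phi(A)=-R(A)+\chi(B(A)+Z^*),$$

so that $\Phi(A^*)=\ln U(O,A^*)$. We make $A$ proper one block $Y$ at a time.

*Case 1: $A$ misses $Y$.* Add any seed of $Y$. Then $R$ grows by at least $10\lambda\mu_Y$, and $B$ grows by $8\lambda\mu_Y$.

*Case 2: $A$ has several seeds in $Y$.* Delete all but one. Then $R$ falls by at most $\lambda\mu_Y$, and $B$ falls by at least $4\lambda\mu_Y$.

In both cases $\Phi$ falls by at least $\lambda\mu_Y$. The resulting proper attack $A'$ has $B(A')=B(A^*)$. So $\Phi(A')-\Phi(A^*)$ is $\lambda$ times the weight of the tests that $A'$ misses. In particular, $\Phi(A)\ge\Phi(A^*)$.

If the selector seeds of $A$ are exactly $s_{i^*}$ and $a_{j^*}$, then $\ln U(O,A)=\Phi(A)$ and the claim follows. Otherwise, either a selector block was changed or $A'$ has a pair other than $z^*$. Either way $\Phi(A)\ge\Phi(A^*)+\theta$, so

$$\ln U(O,A)\ge-R(A)+\chi(B(A))\ge\Phi(A)-\theta\ge\Phi(A^*).$$

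This proves the claim, and so $\mathcal V_b(\mathrm{OPT}_k)\ge U(O,A^*)$.

*The correct group is needed.* If $M$ contains at most half of $O$, then $Z(M,A^*)\le Z^*-\theta/(2q)$. By (5),

$$U(O,A^*)-U(M,A^*)\ge\frac12\cdot\frac13\cdot\frac{\theta}{2q}\ge2\gamma.$$

The empty set does no better. So a set that meets the guarantee in the theorem contains more than half of $O$.

List all groups of which $M$ contains more than half. There are at most $2|M|/k$ of them. In IC we have $1/\gamma<48q/\theta$, so the list has at most $288cN/\theta=N/32$ entries. In RIC it has at most $6cr\le N/32$. The list contains $z^*$, and Lemma 3 gives NP = RP. ∎

In Theorem 1, as in [1], the number of monitors does not depend on $\gamma$. One might hope to keep this feature for many seeds by accepting a multiplicative loss. Our last theorem rules this out.

**Theorem 4.** *There is an absolute constant $c'>0$ for which the following holds for every constant $C\ge1$, unless NP = RP. In both IC and RIC, and even for $k=1$, no randomized polynomial-time algorithm that is given $b$ and $\gamma$ finds, with probability $2/3$, a set with*

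$$|M|\le|\mathcal S|^C\gamma^{-c'}\qquad\text{and}\qquad\mathcal V_b(M)\ge|\mathcal S|^{-C}\,\mathcal V_b(\mathrm{OPT}_k)-\gamma.$$

*Proof:* The instance will have $|\mathcal S|=O(\nu^{c_0})$ whatever $N$ is. We can therefore fix a power of two $N$, polynomial in $\nu$, with $\sqrt N\ge32|\mathcal S|^C$. Take $\psi$ and $\mathrm{Enc}$ from Lemma 4. We may assume that no clause repeats a variable.

*Tests.* The clauses of $\psi$ are tests, and they share the weight $1/\eta$ equally. Each of the $2\nu$ literals of $y$ is a further test, of weight $1/\nu$. A vector $z$ *marks* the $\nu$ literal tests that agree with $\mathrm{Enc}(z)$.

Suppose an assignment $\sigma$ violates a fraction $f$ of $\psi$. The tests satisfied by $\sigma$ or marked by $z$ have total weight

$$R(\sigma,z)=\frac{1-f}{\eta}+1+\frac{\mathrm{dist}(y,\mathrm{Enc}(z))}{\nu}.$$

Put $R_0=1+1/\eta$, and let $\sigma^*$ be the assignment in Property 2 of Lemma 4. Then

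$$R(\sigma,z^*)\le R_0+\tfrac18\ \text{ for all }\sigma,\qquad R(\sigma^*,z)\ge R_0+\tfrac14\ \text{ for all }z\ne z^*. \tag{6}$$

The first bound is immediate if $f\ge\eta$, and follows from Property 3 otherwise. The second follows from Property 1.

*Seeds.* We even out the weights by replication, as in [19]. Suppose $\nu'$ variables occur in tests. A variable that occurs in tests of total weight $\mu$ gets $\lceil\nu'\mu\rceil$ copies. Replace each test by all versions obtained by choosing one copy of each of its variables. The versions share the test's weight equally and inherit its marks. Each copy now occurs in tests of total weight at most $1/\nu'$. Finally, for each copy, add an unmarked test of weight $1/\nu'$ that consists of its two literals.

The seeds are the literals of the copies, and $b$ is the number of copies. Thus $b\le\nu'(3+3/\eta)$. Let $R(A,z)$ be the weight of the new tests that meet $A$ or are marked by $z$.

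If $|A|\le b$ and $A$ is not an assignment to the copies, then it misses some copy. Adding a literal of that copy gains at least $1/\nu'$. If this exceeds the budget, some copy has both its literals in $A$, and deleting one loses at most $1/\nu'$. So $R(\cdot,z)$ is maximized by an assignment to the copies.

For such an assignment, $R(A,z)=b/\nu'+\mathbb E R(\sigma,z)$, where $\sigma$ reads each variable from an independent, uniformly random copy. Put $R_1=R_0+b/\nu'$, and let $A^*$ assign all copies according to $\sigma^*$. By (6),

$$R(A,z^*)\le R_1+\tfrac18\ \text{ whenever }|A|\le b,\qquad R(A^*,z)\ge R_1+\tfrac14\ \text{ for all }z\ne z^*. \tag{7}$$

*The graph.* Let $\kappa=24\ln N$.

1. A hub has an edge of probability $1$ to every seed, and a wire of length $4$ to $t$.
2. For each $z$, a node $u_z$ has an edge of probability $1/N$ to the hub, and a wire of length $2$ to a possible monitor $m_z$.
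3. Each test of weight $w$ has a node with an edge of probability $1-e^{-\kappa w}$ to $t$. This node has a wire of length $3$ to each seed in the test, and an edge of probability $1$ to $u_z$ for each $z$ that marks the test.

Apart from the wire between the hub and $t$, the graph is layered, with the seeds in layer $0$ and with $t$ and the monitors in layer $4$. That wire infects $t$ by time $5$. Call $z$ *active* if the edge from the hub to $u_z$ has delay $1$. In both models, the defender wins exactly when two conditions hold. Some active $z$ has $m_z\in M$. And no test that meets $A$, or is marked by an active vector, has delay $1$ on its edge to $t$.

With probability at least $1/(eN)$, the vector $z^*$ is the only active one. By (7),

$$\mathcal V_b(\{m_{z^*}\})\ge v:=\frac{e^{-\kappa(R_1+1/8)}}{eN}.$$

If $m_{z^*}\notin M$, then conditioning on the active vectors and using (7) gives

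$$\mathcal V_b(M)\le U(M,A^*)\le e^{-\kappa(R_1+1/4)}=ev/N^2.$$

Set $\gamma=v/N^2$. Since $R_1$ is bounded by an absolute constant, $\gamma\ge N^{-c_1}$ for an absolute constant $c_1$. Let $c'=1/(2c_1)$. A set as in the theorem has $|M|\le|\mathcal S|^C\sqrt N\le N/32$, and

$$\mathcal V_b(M)\ge32v/\sqrt N-v/N^2>ev/N^2.$$

It therefore contains $m_{z^*}$, and Lemma 3 gives NP = RP. ∎

## V. Generalizations

The proof of Theorem 2 uses only independent samples of the table of detection times from each seed to each monitor. It therefore applies to directed graphs, to correlated edge delays, and to monitors with random detection delays, provided these can be sampled.

Guarantee (3) also covers stronger attackers. It does not mention $t$, so the target may be unknown, or chosen after the monitors are placed. It holds for all seeds in the same outcome, so the attacker may start different seeds at different times. The attacker may even see all edge delays before choosing. Outside an event of probability $\gamma$, the set $M$ detects every such attack no later than $O$ does.

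Theorem 1 uses only that the sampled utilities are monotone and submodular. It thus applies to any explicit list of attacks, with the length of the list in place of $|\mathcal S|$. In particular, for constant $b$, a logarithmic increase in the budget suffices. Some growth condition on $b$ is therefore necessary in Theorem 3.

## VI. Conclusion

Against one seed, about $k\ln((1+|\mathcal S|/k)/\epsilon)$ monitors suffice to compete with the best $k$. Against $|\mathcal S|^{\Omega(1)}$ seeds in the IC model, an efficient defender needs $\Theta(k|\mathcal S|/\gamma)$ monitors for additive error $\gamma$, whenever $1/|\mathcal S|\le\gamma\le c$ and NP ≠ RP.

Two gaps remain. In the RIC model our bounds match in $k$ and $|\mathcal S|$, and Theorem 4 shows that some power of $1/\gamma$ is necessary, but we have not determined which. The same question is open in the IC model for $\gamma$ far below $1/|\mathcal S|$. We have also made no attempt to optimize the constants or to evaluate the algorithms experimentally.
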